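# Undecidability of Datalog Rewritability for OWL 2 RL with Disjunction and its Consequences for Rewriting Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate datalog rewritings of ontologies in $\mathrm{RL}^\sqcup$, the extension of OWL 2 RL with axioms $A\sqsubseteq B\sqcup C$. A rewriting must preserve all entailed facts, for all datasets over the signature of the ontology. We show that the existence of a rewriting is $\Sigma^0_2$-complete, both for $\mathrm{RL}^\sqcup$ and for disjunctive datalog, and that hardness persists for ontologies with polynomial data complexity. We then show that no computable function bounds the predicate arity that rewritings require. Hence, no algorithm can always find a rewriting, even when one is promised to exist. Our ontologies use functional and inverse roles, but no role chains or nominals. The results rest on a translation of tiling systems into ontologies under which rewritability is equivalent to the existence of polynomial-time constructible monotone circuits. This translation also yields a fixed ontology that is datalog rewritable if and only if integers can be factored in polynomial time.

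## 1 Introduction

Disjunction allows rules and ontologies to describe incomplete information, but it makes fact entailment coNP-complete in data complexity. Plain datalog is tractable and is supported by scalable engines, many of them built for OWL 2 RL. It is therefore attractive to eliminate disjunction wherever this can be done without changing the entailed facts.

Kaminski, Nenov, and Cuenca Grau (2014) proved that a disjunctive program can be rewritten into datalog exactly when it can be linearised. They introduced weakly linear programs, whose rewritings have polynomial size and at most twice the original arity, and applied them to the ontology language $\mathrm{RL}^\sqcup$. For the remaining programs they gave an incomplete procedure based on unfolding. Their work raises three questions:

- Can the rewritable ontologies be recognised?
- Can a rewriting be found whenever there is one?
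- Do predicates of small arity always suffice?

For atomic queries in $\mathcal{SHI}$, all three answers are positive (Bienvenu et al. 2014; Barto 2016). For $\mathcal{ALCF}$, rewritability is undecidable (Lutz and Wolter 2012; Bienvenu et al. 2014). The undecidability proofs, however, keep their auxiliary symbols out of reach of the data, either by restricting the data signature or by placing the symbols under quantifiers. Neither device is available in $\mathrm{RL}^\sqcup$ under the definition of Kaminski et al. There are no anonymous individuals, and every predicate can be both asserted and queried.

We show that all three questions nevertheless have negative answers for $\mathrm{RL}^\sqcup$, and thus for disjunctive datalog.

In Section 3, we construct a rewritable ontology that recognises finite grids and cannot be misled by facts about its auxiliary predicates. It combines a linear program with a colouring problem on graphs of degree two.

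In Section 4, we use it to translate each tiling system into an ontology. We prove that the ontology is datalog rewritable if and only if the partial tilings that cannot be completed are recognised by polynomial-time constructible monotone circuits.

In Section 5, we draw the consequences. Rewritability is $\Sigma^0_2$-complete, even for ontologies known to be tractable. There is a computable sequence of ontologies, all rewritable, for which the required arity has no computable bound. Neither result depends on a complexity assumption. Furthermore, one fixed ontology is rewritable exactly when factoring is in polynomial time. Finally, a sound procedure that reaches a rewriting only in the limit, for every rewritable ontology, would yield a p-optimal propositional proof system.

The proofs are given in the appendix.

## 2 Preliminaries

We adopt the conventions of Kaminski et al. (2014). Rules are safe, function-free and negation-free. Their bodies are conjunctions of atoms and their heads are disjunctions of atoms. A *program* is a finite set of rules, and it is *datalog* if no head has more than one atom. Equality $\approx$ is axiomatised as a congruence, and there is no unique name assumption. The predicate $\top$ holds for all constants, and $\bot$ signals unsatisfiability.

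A *dataset* for a program $\mathcal P$ is a finite set of facts, which may use any predicates of $\mathcal P$. A datalog program $\Pi$ is a *rewriting* of $\mathcal P$ if, for each dataset $\mathcal D$, the sets $\mathcal P\cup\mathcal D$ and $\Pi\cup\mathcal D$ are equisatisfiable and, when satisfiable, entail the same facts over the signature of $\mathcal P$. The program $\Pi$ may report these facts under a fixed injective renaming of predicates.

A program is *linear* if each rule has at most one body atom whose predicate, other than $\top$, occurs in a head. A predicate is *disjunctive* if it is reachable in the dependency graph from a head with several atoms (ignoring the rules for $\top$). A program is *weakly linear* (WL) if each body has at most one atom with a disjunctive predicate.

We call an ontology *basic* if it has only the following kinds of $\mathrm{RL}^\sqcup$ axioms. Here $A,B$ are concept names or $\top$, $C$ is a concept name or $\bot$, and $S,S'$ are role names.

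| Axiom | Rule |
|---|---|
| $\top\sqsubseteq{\le}1\,S.\top$ | $S(x,y)\wedge S(x,z)\to y\approx z$ |
| $A\sqcap B\sqsubseteq C$ | $A(x)\wedge B(x)\to C(x)$ |
| $\exists S.A\sqsubseteq B$ | $S(x,y)\wedge A(y)\to B(x)$ |
| $S\sqsubseteq S'^-$ | $S(x,y)\to S'(y,x)$ |
| $A\sqsubseteq B\sqcup C$ | $A(x)\to B(x)\vee C(x)$ |

We identify ontologies with their programs. From now on, $S^-$ denotes a role name axiomatised to be the inverse of $S$. Axioms $A\sqsubseteq C$ and $C\equiv A\sqcap B$ are the obvious abbreviations. We write $A\leftrightarrow_S B$ for the two axioms $\exists S.B\sqsubseteq A$ and $\exists S^-.A\sqsubseteq B$. They state that $A(x)$ and $B(y)$ are equivalent whenever $S(x,y)$ holds.

A query is *definable* if a datalog program computes it. Definable queries are closed under union, intersection and composition. Moreover, if a Boolean query is definable, then so is the set of constants $a$ for which it holds in $\mathcal D\cup\{A(a)\}$: it suffices to carry $a$ as an extra argument. We use three known results.

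- **(P1)** Every WL program is datalog rewritable. A program is datalog rewritable iff it is rewritable into a linear program (Kaminski et al. 2014).
- **(P2)** For each finite structure $\mathbb B$ there is a datalog program that, on structures of treewidth at most two, derives its goal iff the input has no homomorphism to $\mathbb B$ (Dalmau, Kolaitis, and Vardi 2002).
- **(P3)** On finite structures with a successor relation, first and last elements, and the complements of the input relations, every polynomial-time query is definable (Papadimitriou 1985; Abiteboul, Hull, and Vianu 1995).

## 3 Recognising Grids in Arbitrary Data

We want to impose constraints on exactly those parts of a dataset that form grids. We cannot derive a concept *Grid* and let it activate the constraints, since a dataset could assert *Grid* anywhere. We therefore use a concept $\mathit{Off}$ that deactivates them, and ensure that it can be refuted only on grids.

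### The Frame

We use roles $R$ (right) and $U$ (up), concepts for the four borders, and labels $L_0,L_1$.

**Definition 1.** The *frame* $\mathcal F$ makes $R,U,R^-,U^-$ functional, axiomatises the inverses, and contains the following axioms.

- (F1) $\exists R.\mathit{West}\sqsubseteq\mathit{Bad}$, $\ \exists R^-.\mathit{East}\sqsubseteq\mathit{Bad}$, $\ \exists U.\mathit{South}\sqsubseteq\mathit{Bad}$, $\ \exists U^-.\mathit{North}\sqsubseteq\mathit{Bad}$, $\ \mathit{Bad}\sqsubseteq\bot$.
- (F2) $\mathit{West}\leftrightarrow_U\mathit{West}$, $\ \mathit{East}\leftrightarrow_U\mathit{East}$, $\ \mathit{South}\leftrightarrow_R\mathit{South}$, $\ \mathit{North}\leftrightarrow_R\mathit{North}$.
- (F3) $\mathit{SW}\equiv\mathit{South}\sqcap\mathit{West}$, $\ \mathit{NE}\equiv\mathit{North}\sqcap\mathit{East}$, $\ L_0\sqcap L_1\sqsubseteq\bot$. ⋄

Suppose that $\mathcal F\cup\mathcal D$ is satisfiable. Let $\mathbb F$ be its least model, factored by $\approx$ and restricted to the predicates of $\mathcal F$, and let $\Delta$ be its domain. We read the facts of $\mathcal D$ as facts about $\Delta$. The roles $R$ and $U$ are partial injections $r$ and $u$ on $\Delta$.

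All axioms introduced below use the predicates of $\mathcal F$ only in their bodies. Thus any model can be pulled back along the homomorphism from $\mathbb F$ to a *model over* $\mathbb F$, that is, an expansion of $\mathbb F$ by the remaining concepts. Satisfiability and fact entailment can therefore be tested on models over $\mathbb F$.

An element $x$ is *labelled* if it belongs to $L_0$ or $L_1$. It is *closed* if $u(r(x))$ and $r(u(x))$ are defined and equal. A *rectangle at* $x$ is a map $g$ from some $[m]\times[n]$, with $m,n\ge1$, to labelled elements such that

- $g(1,1)=x$;
- $r(g(i,j))=g(i+1,j)$ for $i<m$, and $u(g(i,j))=g(i,j+1)$ for $j<n$;
- all $g(m,j)$ are in $\mathit{East}$ and all $g(i,n)$ are in $\mathit{North}$.

A *grid* is the image of a rectangle at an element of $\mathit{SW}$.

### The Guard

Given the closed elements, rectangles can be recognised in monadic datalog. Exchanging the heads and bodies of these rules, as in the linearisation of Kaminski et al., gives linear axioms about a concept $Z$ meaning "there is no rectangle here". These axioms need a concept $\mathit{Open}$ that is refuted precisely at closed elements.

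To obtain it, we let an element of $\mathit{Open}$ choose a colour and send it along the path $R,U,R^-,U^-$. No element may receive the colour that it sends, so closed elements cannot be open. Every other element competes with at most two colours: the one it receives and the one sent by its recipient. With three colours, one choice therefore remains whatever consistent facts the dataset asserts.

**Definition 2.** The *guard* is $\mathcal G=\mathcal K\cup\mathcal L$. With $(S_0,S_1,S_2,S_3)=(R,U,R^-,U^-)$ and $c,c'\in\{1,2,3\}$, the axioms of $\mathcal K$ are:

- (K1) $\mathit{Open}\sqsubseteq K^0_1\sqcup J$ and $J\sqsubseteq K^0_2\sqcup K^0_3$;
- (K2) $K^j_c\leftrightarrow_{S_j}K^{j+1}_c$ for $0\le j<4$;
- (K3) $K^0_c\sqcap K^4_c\sqsubseteq\bot$, and $K^j_c\sqcap K^j_{c'}\sqsubseteq\bot$ for $c\ne c'$ and $0\le j\le4$.

The axioms of $\mathcal L$ are:

- (L1) $\exists R.\mathit{Off}\sqsubseteq\mathit{Off}$, $\ \exists U.\mathit{Off}\sqsubseteq\mathit{Off}$, $\ \mathit{Off}\sqcap\mathit{SW}\sqsubseteq Z$;
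- (L2) $Z\sqcap L_0\sqsubseteq Z'$ and $Z\sqcap L_1\sqsubseteq Z'$;
- (L3) $Z'\sqcap\mathit{NE}\sqsubseteq\bot$, $\ Z'\sqcap\mathit{North}\sqsubseteq Z_R$, $\ Z'\sqcap\mathit{East}\sqsubseteq Z_U$;
- (L4) $Z'\sqsubseteq\mathit{Open}\sqcup Z''$ and $Z''\sqsubseteq Z_R\sqcup Z_U$;
- (L5) $\exists R^-.Z_R\sqsubseteq Z$ and $\exists U^-.Z_U\sqsubseteq Z$. ⋄

**Theorem 3.** *The ontology $\mathcal F\cup\mathcal G$ is datalog rewritable. Moreover, if $\mathcal F\cup\mathcal G\cup\mathcal D$ is satisfiable, then:*

1. *in each of its models over $\mathbb F$, no element of a grid is in $\mathit{Off}$;*
2. *in one of its models over $\mathbb F$, every element outside the grids is in $\mathit{Off}$.*

## 4 Characterisation of Rewritability for Tiling Ontologies

We now place a tiling problem on each grid. Since the data may mention tiles, the relevant problem is whether a partial tiling can be completed.

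**Definition 4.** A *tiling system* $\mathcal T=(b,T,H,V)$ consists of a number $b\ge5$, a set $T\subseteq\{0,1\}^b$ of tiles, and sets $H,V\subseteq[b]^2$. A *picture* is a map $p:[m]\times[n]\to\{0,1\}$. A *tiling* of $p$ assigns a tile to each cell so that:

1. the first five bits at $(i,j)$ are $p(i,j)$ and the truth values of $i=1$, $i=m$, $j=1$ and $j=n$;
2. for $(v,v')\in H$, bit $v$ of a cell equals bit $v'$ of its right neighbour, and likewise for $V$ and upper neighbours.

A *hint* prescribes the value of one bit in one cell. The function $\mathit{fail}_p$ has a Boolean variable for each hint, and is true iff no tiling of $p$ respects all hints whose variables are true. The *extension problem* is to evaluate $\mathit{fail}_p$, given $p$ and a set of hints. We call $\mathcal T$ *monotonically checkable* if a polynomial-time algorithm maps each $p$ to a circuit for $\mathit{fail}_p$ over $\wedge,\vee,0,1$. ⋄

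One difficulty remains. To test whether a fact is entailed, we must consider models in which it is false. A query about $\mathit{Off}$ could thus activate the constraints outside a grid. We prevent this by using two copies of the guard, since one fact can concern only one of them.

**Definition 5.** The ontology $\mathcal O_{\mathcal T}$ consists of $\mathcal F$, two copies $\mathcal G^1,\mathcal G^2$ of $\mathcal G$ that share only the predicates of $\mathcal F$, and the following axioms, for $v\in[b]$ and $c\in\{0,1\}$.

- (T1) $\top\sqsubseteq X^0_v\sqcup X^1_v$ and $X^0_v\sqcap X^1_v\sqsubseteq\bot$.
- (T2) $X^c_v\leftrightarrow_R X^c_{v'}$ for $(v,v')\in H$, and $X^c_v\leftrightarrow_U X^c_{v'}$ for $(v,v')\in V$.
- (T3) $L_c\sqsubseteq X^c_1$, and both $B\sqsubseteq X^1_v$ and $\exists S.\top\sqsubseteq X^0_v$ for each triple $(v,B,S)$ among $(2,\mathit{West},R^-)$, $(3,\mathit{East},R)$, $(4,\mathit{South},U^-)$, $(5,\mathit{North},U)$.
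- (T4) $C_{\sigma c}\equiv C_\sigma\sqcap X^c_{|\sigma|+1}$ for bit strings $\sigma$ with $1\le|\sigma|<b$, where $C_c$ stands for $X^c_1$.
- (T5) $C_\sigma\sqsubseteq\mathit{Off}^1\sqcup\mathit{Off}^2$ for $\sigma\in\{0,1\}^b\setminus T$. ⋄

This ontology is basic and is computable from $\mathcal T$.

**Theorem 6.** *Let $\mathcal T$ be a tiling system.*

1. *$\mathcal O_{\mathcal T}$ is datalog rewritable iff $\mathcal T$ is monotonically checkable.*
2. *Fact entailment for $\mathcal O_{\mathcal T}$ is in PTime w.r.t. data iff the extension problem of $\mathcal T$ is in PTime.*

The function $\mathit{fail}_p$ is the conjunction, over all tilings of $p$, of the disjunction of the hints that the tiling violates. This gives a useful special case.

**Corollary 7.** *If the tilings of a given picture can all be listed in time polynomial in its size, then $\mathcal O_{\mathcal T}$ is datalog rewritable.*

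## 5 Application to Rewriting Procedures

We use the standard encoding of computations by tilings. Machines have one tape, may be nondeterministic, and need not stop in an accepting state. Inputs are written in a self-delimiting binary code, and whatever follows the code is treated as blank.

**Lemma 8.** *From a machine $M$ one can compute a tiling system $\mathcal T_M$ in which only square pictures have tilings. The tilings of an $n\times n$ picture correspond bijectively to the $n$-step runs of $M$ that start on its bottom row, stay within these $n$ cells, and end in an accepting state. The correspondence is polynomial-time computable in both directions. In the top row, a fixed bit tells whether the tape cell finally holds the symbol $1$.*

### Deciding Rewritability

We let a machine select certain grid sizes and place a system of parity equations on each selected grid. Such systems are solvable in polynomial time, but require superpolynomial monotone circuits. The ontology is thus rewritable exactly when finitely many sizes are selected.

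**Theorem 9.** *Datalog rewritability is $\Sigma^0_2$-complete for disjunctive programs, for $\mathrm{RL}^\sqcup$ ontologies, and for basic ontologies. Hardness holds for a computable sequence of basic ontologies, each of which has fact entailment in PTime w.r.t. data.*

By (P1), neither linearisability nor its complement is semi-decidable. No effective set of sound transformations can therefore make the unfolding procedure complete. The characterisation of Kaminski et al. asks for some linear program that is correct on all datasets, and Theorem 9 shows that this alternation of quantifiers is unavoidable.

### Computing Rewritings

Undecidability does not exclude a translation that always terminates and is correct whenever a rewriting exists. The next theorem excludes it.

**Theorem 10.** *There are a constant $\gamma$ and a computable sequence $(\mathcal O_e)$ of basic ontologies with the following properties.*

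1. *Every $\mathcal O_e$ is datalog rewritable.*
2. *If the $e$-th Turing machine halts on the empty input after $k\ge2$ steps, then every rewriting of $\mathcal O_e$ has a predicate of arity at least $k/(4\gamma)$.*

*Consequently, no algorithm outputs a rewriting, or even an upper bound on the least arity of a rewriting, for every rewritable basic ontology.*

The lower bound holds however many variables and atoms the rules may have. In the proof, tilings are the graphs of polynomials of degree less than $k$. They are few enough for Corollary 7 to apply, but predicates of small arity cannot express that the hints exclude them all.

Even a single ontology can be hard to classify.

**Theorem 11.** *One can construct a basic ontology that is datalog rewritable iff the prime factorisation of a binary integer is computable in deterministic polynomial time.*

### Rewriting in the Limit

A saturation procedure might eventually produce a rewriting without being able to tell that it has done so. Call a procedure *convergent* if, given a basic ontology $\mathcal O$, it enumerates datalog programs such that:

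- each program $\Pi$ is sound, in that $\Pi\cup\mathcal D\models\bot$ implies $\mathcal O\cup\mathcal D\models\bot$;
- if $\mathcal O$ is rewritable, then one of the programs is a rewriting.

A propositional proof system is *p-optimal* if the proofs of any other system can be translated into it in polynomial time. Whether such a system exists is a long-standing problem.

**Theorem 12.** *If a convergent procedure exists, then so does a p-optimal propositional proof system.*

All results of this section also hold under the unique name assumption, with datalog with inequality as the target. It suffices to add $x\approx y\wedge x\ne y\to\bot$ to our rewritings. The lower bounds are unaffected, since inequalities disappear in the grounding of Lemma 17.

## 6 Related Work

Sufficient conditions and incomplete procedures for datalog rewriting were given by Cuenca Grau et al. (2013) and Kaminski et al. (2014; 2016). Bienvenu et al. (2014) obtained decision procedures through constraint satisfaction, and Feier, Kuusisto, and Lutz (2019) studied monadic disjunctive datalog.

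The closest results are the undecidability theorems for $\mathcal{ALCF}$ of Lutz and Wolter (2012) and Bienvenu et al. (2014), and that of Kaminski and Cuenca Grau (2015) for Horn rewritability, which assumes $\mathrm{PTime}\ne\mathrm{NP}$. We take from this line of work the idea of testing whether a grid cell closes by guessing a marker. Our guard differs in that all its predicates may be asserted and queried.

Hernich et al. (2017) introduced the run fitting problem, of which our extension problem is a variant, to disprove complexity dichotomies. They also showed that, for $\mathcal{ALCHIQ}$ ontologies of depth one under standard names, it is decidable whether all conjunctive queries are rewritable into datalog with inequality. Basic ontologies have depth one. Thus, asking about facts instead of all conjunctive queries makes the problem undecidable.

Feder and Vardi (1998) simulated nondeterministic machines in monotone SNP, where the guessed relations do not occur in the data. The passage from datalog to monotone circuits is due to Afrati, Cosmadakis, and Yannakakis (1995). Bessiere et al. (2009) related monotone circuits to propositional consistency checkers. Lemma 18 applies the symmetric approximation method (Jukna 1999; Berg and Ulfberg 1999) to the dual of a function of Andreev (1985). We claim no novelty for it and include the proof for convenience.

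## 7 Conclusion

We have determined the degree of undecidability of datalog rewritability for $\mathrm{RL}^\sqcup$ and disjunctive datalog, and shown that rewritings admit no computable bound on arity. Syntactic conditions such as weak linearity must therefore remain incomplete once roles can be both functional and inverse functional. We leave open whether rewritability is decidable for basic ontologies in which no role has both properties, and whether convergent procedures can be excluded unconditionally.

## A Proofs for Section 3

Unsatisfiability of $\mathcal F\cup\mathcal D$ is definable, since $\mathcal F$ is datalog. In Appendices A and B we therefore assume that $\mathcal F\cup\mathcal D$ is satisfiable. All models are over $\mathbb F$, and we leave $\mathcal F$ implicit. A datalog program containing $\mathcal F$ and the equality axioms behaves as if it were evaluated on $\Delta$.

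**Lemma 13.**

*(a) There is a rectangle at $x$ iff $x$ is labelled and one of the following holds:*

1. *$x$ is in $\mathit{NE}$;*
2. *$x$ is in $\mathit{North}$ and there is a rectangle at $r(x)$;*
3. *$x$ is in $\mathit{East}$ and there is a rectangle at $u(x)$;*
4. *$x$ is closed and there are rectangles at $r(x)$ and $u(x)$.*

*(b) A rectangle at an element of $\mathit{SW}$ is an isomorphism from $[m]\times[n]$, with its natural edges and borders, onto a connected component of $\mathbb F$.*

*Proof.* (a) Necessity follows by distinguishing whether $m=1$ and whether $n=1$.

For sufficiency, note first that each element $y$ has at most one rectangle. By (F1), its width and height are determined by how often $r$ and $u$ can be applied to $y$, and its entries are $u^{j-1}(r^{i-1}(y))$.

Case 1 is immediate. In case 2, $r(x)$ is in $\mathit{North}$ by (F2), so its rectangle has height one and we can prefix $x$ to it. Case 3 is symmetric.

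In case 4, let $z=u(r(x))=r(u(x))$. The rectangle at $r(x)$ has height at least two, and the one at $u(x)$ has width at least two. Deleting the bottom row of the former and the left column of the latter gives two rectangles at $z$, which coincide. Hence the two original rectangles, together with $x$, form a rectangle at $x$.

(b) By (F2), the first column is in $\mathit{West}$ and the first row is in $\mathit{South}$. By (F1) and functionality, the elements of the image have no edges or border concepts besides the expected ones. From $g(i,j)$ one can take exactly $i-1$ steps along $r^{-1}$ and exactly $j-1$ along $u^{-1}$, so $g$ is injective. ∎

In particular, the labels on each grid form a picture. The lower left corners of grids are definable by (a).

**Lemma 14.** *The ontology $\mathcal F\cup\mathcal K$ is datalog rewritable. Moreover, let $\mathcal I$ be a model of $\mathcal K\cup\mathcal D$.*

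*(a) No closed element is in $\mathit{Open}^{\mathcal I}$.*

*(b) Some model of $\mathcal K\cup\mathcal D$ has all non-closed elements in $\mathit{Open}$.*

*(c) Let $\alpha$ be a fact about $J$ or some $K^j_c$ that is false in $\mathcal I$. Some model of $\mathcal K\cup\mathcal D$ makes $\alpha$ false and has all non-closed elements, with at most one exception, in $\mathit{Open}$.*

*Proof.* Form a graph $G$ on $\Delta\times\{0,\dots,4\}$. It has a *copy edge* between $(x,j)$ and $(y,j+1)$ whenever $S_j(x,y)$ holds, and a *conflict edge* between $(x,0)$ and $(x,4)$ for each $x$. Since the $S_j$ are partial injections, $G$ has degree at most two.

A *thread* is a connected component under copy edges. It has at most one vertex on each level, so it meets at most two conflict edges. The thread of $(x,0)$ conflicts with itself exactly when $x$ is closed. Interpretations satisfying (K2) and (K3) are the partial 3-colourings of the threads in which no conflict edge has the same colour at both ends. This proves (a).

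For (b), extend the colouring given by $\mathcal I$ greedily to all threads that do not conflict with themselves. Add each non-closed $x$ to $\mathit{Open}$, and also to $J$ if $(x,0)$ has colour 2 or 3.

For (c), let $t$ be the thread of $(a,j)$ if $\alpha=K^j_c(a)$, and the thread of $(a,0)$ if $\alpha=J(a)$. Proceed as in (b), but leave $t$ unchanged. If there is an element $x$ with $(x,0)\in t$, also leave $\mathit{Open}$ and $J$ unchanged at $x$.

For rewritability, consider maps from $G$ to $\{0,1,2,3\}$, where 0 means uncoloured. Call a map *admissible* if:

- it agrees on the ends of each copy edge;
- it never gives both ends of a conflict edge the same non-zero value;
- it sends $(x,0)$ into $\{1,2,3\}$ if $\mathit{Open}(x)\in\mathcal D$, and into $\{2,3\}$ if $J(x)\in\mathcal D$;
- it sends $(x,j)$ to $c$ if $K^j_c(x)\in\mathcal D$.

Then $\mathcal K\cup\mathcal D$ is satisfiable iff an admissible map exists. These maps are the homomorphisms from a definable structure of treewidth at most two to a fixed finite structure. Their non-existence is definable by (P2), with the five levels encoded in predicate names.

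In the satisfiable case, entailment is as follows.

- $\mathit{Open}(a)$ is entailed iff it is asserted.
- $K^j_c(a)$ is entailed iff no admissible map avoids $c$ at $(a,j)$.
- $J(a)$ is entailed iff it is asserted, or $\mathit{Open}(a)$ is asserted and no admissible map sends $(a,0)$ to 1.

Each test on admissible maps adds one unary constraint at $a$, and is thus definable. ∎

Let $\mathcal L^+$ extend $\mathcal L$ with the rule
$$R(x,y)\wedge U(y,z)\wedge U(x,y')\wedge R(y',z)\wedge\mathit{Open}(x)\to\bot .$$
By Lemma 14(a), every model of $\mathcal G$ satisfies $\mathcal L^+$.

**Lemma 15.** *The program $\mathcal F\cup\mathcal L^+$ is datalog rewritable. No model of $\mathcal L^+$ has a grid element in $\mathit{Off}$. If $\mathcal L^+\cup\mathcal D$ is satisfiable, then it has a model with all other elements in $\mathit{Off}$.*

*Proof.* The roles, equality and the concepts of $\mathcal F$ are not disjunctive, and every rule has at most one other body atom. Hence the program is WL and (P1) applies. For the same reason, the union of two models over $\mathbb F$ is a model.

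In a model of $\mathcal L^+$, an element with a rectangle is not in $Z$. We argue by induction on the size of the rectangle. Such an element would be in $Z'$ by (L2). Axioms (L3) and (L5) then exclude cases 1–3 of Lemma 13(a), while (L4), (L5) and the added rule exclude case 4. By (L1), a grid element in $\mathit{Off}$ would put the lower left corner of its grid in $Z$. This proves the second claim.

For the third, let $\mathit{Off}$ consist of the elements outside grids, $\mathit{Open}$ of the non-closed elements, $Z$ of the elements without a rectangle, and $Z'$ of the labelled elements of $Z$. Let $Z_R$ contain $x$ iff $r(x)$ is undefined or in $Z$. Define $Z_U$ likewise, and let $Z''=Z_R\cup Z_U$. By Lemma 13, this is a model of $\mathcal L^+$. Its union with any model of $\mathcal L^+\cup\mathcal D$ is as required. ∎

**Proof of Theorem 3.** Apart from the frame, $\mathcal K$ and $\mathcal L$ share only $\mathit{Open}$, which occurs in no head of $\mathcal K$. Thus a model $\mathcal I$ of $\mathcal K\cup\mathcal D$ and a model $\mathcal J$ of $\mathcal L^+\cup\mathcal D$ can be combined into a model of $\mathcal G\cup\mathcal D$ whenever $\mathit{Open}^{\mathcal J}\subseteq\mathit{Open}^{\mathcal I}$: we take $\mathit{Open}$ from $\mathcal J$.

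The model in Lemma 14(b) can be combined with every $\mathcal J$. Together with Lemma 15, this proves claims 1 and 2. It also shows that $\mathcal G\cup\mathcal D$ is satisfiable iff both $\mathcal K\cup\mathcal D$ and $\mathcal L^+\cup\mathcal D$ are. In that case it entails the same facts about the concepts of $\mathcal L$ as $\mathcal L^+\cup\mathcal D$.

It remains to treat a fact $\alpha$ about $J$ or $K^j_c$ in the satisfiable case. Let $\mathcal D'$ extend $\mathcal D$ with the $\mathit{Open}$-facts entailed by $\mathcal L^+\cup\mathcal D$. We claim that
$$\mathcal G\cup\mathcal D\models\alpha\quad\text{iff}\quad\mathcal K\cup\mathcal D'\models\alpha .$$
The direction from right to left is clear. Conversely, suppose that a model $\mathcal I$ of $\mathcal K\cup\mathcal D'$ makes $\alpha$ false. By Lemma 14(c), we may assume that $\mathit{Open}^{\mathcal I}$ misses at most one non-closed element. If it misses none, combine $\mathcal I$ with any $\mathcal J$. If it misses $x$, then $\mathit{Open}(x)\notin\mathcal D'$. Hence some model $\mathcal J$ of $\mathcal L^+\cup\mathcal D$ makes $\mathit{Open}(x)$ false, and we combine $\mathcal I$ with it.

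A rewriting of $\mathcal F\cup\mathcal G$ is now obtained by composing the rewritings from Lemmas 14 and 15. ∎

## B Proofs for Section 4

Let $\mathcal H$ consist of the datalog axioms among (T1)–(T4). The *hints of a grid* are the facts $X^c_v(x)$ about its elements that follow from $\mathcal H\cup\mathcal D$.

**Lemma 16.** *$\mathcal O_{\mathcal T}\cup\mathcal D$ is satisfiable iff*

1. *$\mathcal G^1\cup\mathcal D$, $\mathcal G^2\cup\mathcal D$ and $\mathcal H\cup\mathcal D$ are satisfiable, and*
2. *the picture on each grid has a tiling that respects the hints of that grid.*

*In that case, $\mathcal O_{\mathcal T}\cup\mathcal D$ and $\mathcal G^i\cup\mathcal D$ entail the same facts about the concepts of $\mathcal G^i$, for $i=1,2$.*

*Proof.* Take a model of $\mathcal O_{\mathcal T}\cup\mathcal D$. Condition 1 is immediate. By (T1), every element has a unique bit vector. By Theorem 3, grid elements are in neither $\mathit{Off}^1$ nor $\mathit{Off}^2$, so (T4) and (T5) force their vectors to be tiles. By (T2) and (T3), these tiles form a tiling, and it respects the hints.

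Conversely, assume both conditions. On each grid, interpret the $X^c_v$ by the given tiling. Outside the grids, (T2) partitions the pairs $(x,v)$ into classes that must receive the same value. No class meets a grid, since grids are components. For each class, $\mathcal H\cup\mathcal D$ derives either one value throughout or no value. In the latter case choose 0. Interpret the $C_\sigma$ by (T4).

This satisfies (T1)–(T4). It also satisfies the facts of $\mathcal D$ about these concepts, since $\mathcal H$ derives all conjuncts of an asserted $C_\sigma$.

Now fix $i$ and interpret $\mathcal G^i$ by an *arbitrary* model of $\mathcal G^i\cup\mathcal D$. Interpret the other guard as in claim 2 of Theorem 3. Vectors that are not tiles occur only outside grids, so (T5) holds. This proves both satisfiability and the last statement. ∎

A *$d$-DNF circuit* is a circuit in which every gate is a disjunction of any number of conjunctions, each of at most $d$ variables or earlier gates. Empty disjunctions and conjunctions provide the constants.

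**Lemma 17.** *Let $\Pi$ be a rewriting of $\mathcal O_{\mathcal T}$ with predicates of arity at most $\ell$ and at most $d$ body atoms per rule. For each picture $p$ with $N$ cells, $\mathit{fail}_p$ has a $d$-DNF circuit with $O(N^{2\ell})$ gates. This circuit is constructible in polynomial time.*

*Proof.* Let $\mathcal D_p$ describe the edges, borders and labels of $p$, and view a set $h$ of hints as a set of facts $X^c_v(x)$. Both guards are satisfied by making their own concepts empty. A tiling that respects $h$ gives a model of $\mathcal H\cup\mathcal D_p\cup h$, so it also respects all derived hints. Hence, by Lemma 16,
$$\mathcal O_{\mathcal T}\cup\mathcal D_p\cup h\models\bot\quad\text{iff}\quad\mathit{fail}_p(h)=1. \tag{1}$$

Ground $\Pi$ over its own constants and those of $\mathcal D_p$. There are $t=O(N^\ell)$ ground atoms and polynomially many ground rules, and evaluation ends after at most $t$ rounds. Introduce a gate for each atom and each round. In round zero it is a hint variable or a constant. In later rounds it is true iff the atom, or the whole body of a rule deriving it, was true in the preceding round. The last gate for $\bot$ computes $\mathit{fail}_p$. ∎

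**Proof of Theorem 6.** The directions from left to right follow from Lemma 17 and (1), respectively.

For the converses, we first reduce fact entailment to unsatisfiability. Suppose that $\mathcal O_{\mathcal T}\cup\mathcal D$ is satisfiable.

- A fact over the predicates of $\mathcal F$, including $\approx$, is entailed iff it holds in $\mathbb F$.
- Entailment of facts about the guards is definable by Lemma 16 and Theorem 3.
- By (T1), $X^c_v(a)$ is entailed iff adding $X^{1-c}_v(a)$ causes unsatisfiability.
- By (T4), $C_\sigma(a)$ is entailed iff all its conjuncts are.

The failure of condition 1 in Lemma 16 is definable. It therefore suffices to detect the failure of condition 2. If the extension problem is in PTime, this can be done in polynomial time, which proves part 2.

For part 1, let $\mathcal T$ be monotonically checkable. By Lemma 13, the lower left corners of grids and the elements of their components are definable. We describe a program for one grid. It is run on all grids by adding the corner as an extra argument and restricting every variable to the component of that corner. Grids with one cell are handled by finitely many rules, so assume that there are at least two cells.

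Order the cells row by row. The successor of $x$ is $r(x)$ or, if $x$ is in $\mathit{East}$, the $\mathit{West}$ element in the row of $u(x)$. This relation is definable, and the first and last elements are those in $\mathit{SW}$ and $\mathit{NE}$. Relative to this order, the picture $p$ is determined by $L_1$ and $\mathit{East}$. Their complements within the grid are $L_0$ and $\exists R.\top$.

We may assume that the circuit for $\mathit{fail}_p$ has fan-in two. Since its size is polynomial, its gates can be numbered by tuples of cells of a fixed length. By (P3), the relations describing the gate types, the wires, the output, and the hint read by each input gate are definable.

We evaluate the circuit with four kinds of rules. An input gate is true if $\mathcal H$ derives its hint. A constant-1 gate is true. A disjunction is true if one of its inputs is, and a conjunction is true if both are. As the circuit is monotone, these rules derive exactly the true gates. The output gate is derived iff condition 2 fails on the grid. ∎

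## C Proofs for Section 5

**Proof of Lemma 8.** Let a tile hold a record for its own cell and copies of the records of its right and upper neighbours, with zeros where there is no neighbour. The sets $H$ and $V$ ensure that the copies are correct. The set $T$ can then impose any condition on adjacent records, and the copies add no choices.

The record at $(i,j)$ contains the transition used in step $j$ and the contents of tape cell $i$ before and after that step, including the state if the head is there. We require the following.

- The transition is constant along each row, is applicable at the head, and determines the new contents.
- The head does not cross a border.
- The new contents in one row are the old contents in the next.
- The first row starts from the initial configuration given by the labels, and the last row ends in an accepting state.

Finally, add a bit that is 1 at $(1,1)$, is 0 elsewhere in the first row and column, and is copied from $(i,j)$ to $(i+1,j+1)$ through an auxiliary bit (set to 0 where unused). Requiring it to be 1 at $(m,n)$ forces $m=n$. Runs and tilings now determine each other. ∎

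**Proof of Theorem 9.** A program is rewritable iff there exist a datalog program and a renaming that are correct on all datasets. Correctness on a given dataset is decidable, so the problem is in $\Sigma^0_2$.

For hardness, let $W_e$ be the $e$-th recursively enumerable set. Finiteness of $W_e$ is $\Sigma^0_2$-complete (Soare 1987). Construct a deterministic machine that ignores its input, runs forever, and uses at most $n$ cells in its first $n$ steps. It enumerates $W_e$ without repetition, and is in an accepting state for exactly one step after each new element. The set $N_e$ of these steps is finite iff $W_e$ is.

Extend its tiling system by a bit $y$ and by bits for the running parity of $y$ before and after each cell, along both its row and its column. Require each parity to start at 0 and end at 1. Call the result $\mathcal T_e$. A picture has no tilings unless it is $n\times n$ with $n\in N_e$. In that case, its tilings correspond to the Boolean $n\times n$ matrices whose row and column sums are all odd.

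The extension problem of $\mathcal T_e$ is in PTime: simulate the machine, compare its run with the hints, and solve a linear system over $\mathrm{GF}(2)$. By Theorem 6, fact entailment for $\mathcal O_{\mathcal T_e}$ is in PTime.

If $W_e$ is finite, then only finitely many pictures have tilings, and $\mathcal O_{\mathcal T_e}$ is rewritable by Corollary 7.

Suppose that $W_e$ is infinite. For $n\in N_e$ and an $n\times n$ picture $p$, set all variables of $\mathit{fail}_p$ to false except those for the hints $y=0$. View the cells without a hint as the edges of a bipartite graph on rows and columns. The restricted function is true iff this graph has no *odd factor*, that is, no spanning subgraph with all degrees odd. Exchanging $\wedge$ with $\vee$ and 0 with 1 turns a monotone circuit for it into one that tests for an odd factor.

Babai, Gál, and Wigderson (1999) proved that monotone circuits testing for an odd factor in bipartite graphs with $n$ vertices per side have size $n^{\Omega(\log n)}$. Hence $\mathcal T_e$ is not monotonically checkable, and $\mathcal O_{\mathcal T_e}$ is not rewritable by Theorem 6. ∎

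**Lemma 18.** *Fix $k\ge2$ and $d\ge1$. For a prime $q$, let $f_q$ have one variable for each point of $\mathbb Z_q^2$. Let it be true iff the true points meet the graph of every polynomial over $\mathbb Z_q$ of degree less than $k$. Then $d$-DNF circuits for $f_q$ have at least $q^{k-o(1)}$ gates as $q\to\infty$.*

*Proof.* All formulae below are monotone, and $\le$ denotes implication.

*Switching.* Let $\Phi$ be a DNF whose terms have at most $w$ variables. Build a tree of sets of variables with root $\emptyset$. If a node misses some term, choose one such term and create a child for each of its variables by adding that variable. Then $\Phi$ is equivalent to the conjunction of the clauses given by the nodes that meet all terms.

Let $\Psi$ be the conjunction of those of these clauses that have fewer than $k$ variables. Let $\Gamma'$ be the conjunction of the clauses given by all nodes of depth $k$. Then $\Gamma'$ has at most $w^k$ clauses, each with exactly $k$ variables, and
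$$\Psi\wedge\Gamma'\le\Phi\le\Psi .$$
The dual construction, applied to $\Psi$, gives a DNF $\varphi$ whose terms have fewer than $k$ variables, and a disjunction $\Theta'$ of at most $k^k$ terms with exactly $k$ variables, such that
$$\varphi\le\Psi\le\varphi\vee\Theta' .$$

*Approximation.* Take a $d$-DNF circuit for $f_q$ with $s$ gates and process the gates in order. We maintain a conjunction $\Gamma$ of clauses and a disjunction $\Theta$ of terms, all with exactly $k$ variables. Both are initially empty. For each variable or processed gate $g$, we keep a DNF $\varphi_g$ whose terms have fewer than $k$ variables, such that
$$\varphi_g\wedge\Gamma\le g\le\varphi_g\vee\Theta .$$
A variable is its own approximation. For a new gate $g$, substitute the approximations of its inputs. This gives a DNF $\Phi$ with terms of at most $dk$ variables and $\Phi\wedge\Gamma\le g\le\Phi\vee\Theta$. Apply the two switching steps, put $\varphi_g=\varphi$, and add $\Gamma'$ to $\Gamma$ and $\Theta'$ to $\Theta$. The invariant is preserved. At the end, $|\Gamma|$ and $|\Theta|$ are at most $s(dk)^k$.

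*Counting.* Let $q$ be large, and suppose first that the approximation of the output has a term $\tau$. Then $\tau\wedge\Gamma\le f_q$. Each point lies on $q^{k-1}$ graphs, so at least $q^k-kq^{k-1}$ graphs avoid $\tau$. The complement of such a graph satisfies $\tau$ and falsifies $f_q$. Hence the graph contains all variables of some clause of $\Gamma$. Since $k$ points lie on at most one graph, $|\Gamma|\ge q^k-kq^{k-1}$.

If the approximation has no term, then $f_q\le\Theta$. Make each variable true independently with probability $\varepsilon=(2k\ln q)/q$. The probability that some graph is missed is at most $q^k(1-\varepsilon)^q\le q^{-k}$. Thus $\Theta$ holds with probability at least $1/2$, and so $|\Theta|\ge\varepsilon^{-k}/2$.

In both cases, $s(dk)^k\ge q^{k-o(1)}$. ∎

In the remaining proofs, a machine that accepts stays in its accepting configuration forever.

**Proof of Theorem 10.** On input $q\ge2$, let $M_e$ first simulate the $e$-th machine on the empty input. If that machine halts after $k$ steps, $M_e$ guesses $k$ coefficients in $\mathbb Z_q$, with one computation for each choice. It then writes the characteristic vector of the graph of the resulting polynomial on the first $q^2$ tape cells, and accepts.

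There is a constant $\gamma$, independent of $e$, such that for each halting $e$ and all sufficiently large $q$, these computations use fewer than $q^\gamma$ steps and cells. Let $\mathcal O_e=\mathcal O_{\mathcal T_{M_e}}$.

If the $e$-th machine does not halt, no picture has a tiling. If it halts after $k$ steps, an $n\times n$ picture with input $q$ has tilings only if $q^2\le n$. They can then be listed by trying the $q^k\le n^k$ coefficient vectors. In either case, Corollary 7 shows that $\mathcal O_e$ is rewritable.

Now suppose that the machine halts after $k\ge2$ steps, and let $\Pi$ be a rewriting with maximal arity $\ell$ and at most $d$ body atoms per rule. For a large prime $q$, take a picture $p$ with input $q$ and side length $n=q^\gamma$. Set all variables of $\mathit{fail}_p$ to false except the $q^2$ hints stating that one of the first $q^2$ tape cells does not finally hold 1. The resulting function is $f_q$.

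By Lemma 17, $f_q$ has a $d$-DNF circuit with $O(q^{4\gamma\ell})$ gates. Lemma 18 gives $4\gamma\ell\ge k$.

Finally, suppose that an algorithm outputs a bound $\beta$ on the least arity for every rewritable basic ontology. It terminates on each $\mathcal O_e$, and the $e$-th machine halts iff it does so within $\max(2,4\gamma\beta)$ steps. This would decide the halting problem. ∎

**Proof of Theorem 11.** On input $z\ge2$, let $M$ guess a non-decreasing list of at most $\log_2z$ integers between 2 and $z$, with one computation for each list. It accepts iff their product is $z$ and they are all prime. This test takes polynomial time (Agrawal, Kayal, and Saxena 2004). Thus each picture has at most one tiling in $\mathcal T_M$. A square picture with input $z$ has exactly one once its side length exceeds a fixed polynomial in $\log z$.

If factoring is in polynomial time, then we can compute the accepting computation and check whether it fits the picture. Hence $\mathcal O_{\mathcal T_M}$ is rewritable by Corollary 7.

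Conversely, a rewriting places the extension problem in PTime by Theorem 6. Take a picture with input $z$ of sufficient polynomial size. Testing each hint on its own reveals the unique tiling, and hence the factors of $z$. ∎

**Proof of Theorem 12.** Sadowski (2002) showed that a p-optimal proof system exists iff one can effectively enumerate polynomially clocked deterministic machines whose languages are exactly the polynomial-time sets of tautologies. We build such an enumeration from a convergent procedure.

For each polynomially clocked deterministic machine $E$, define $M_E$ as follows. On a formula $\psi$, it runs $E$, and accepts if $E$ rejects. Otherwise it guesses an assignment, and accepts iff the assignment falsifies $\psi$. From $E$ we can compute a polynomial bound on the time and space used by $M_E$. Let $p_\psi$ be the square picture with input $\psi$, padded with zeros, whose side length is given by this bound. Then $p_\psi$ has no tiling in $\mathcal T_{M_E}$ iff $E$ accepts $\psi$ and $\psi$ is a tautology.

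Run the convergent procedure on all ontologies $\mathcal O_{\mathcal T_{M_E}}$ by dovetailing. For each program $\Pi$ that it produces for $E$, output the machine that accepts $\psi$ iff $\Pi\cup\mathcal D_{p_\psi}\models\bot$. A polynomial clock for this machine is computable from $E$ and $\Pi$. By soundness and (1), it accepts only tautologies.

Conversely, suppose that $E$ accepts only tautologies. Then $M_E$ never accepts after guessing, so the tilings of any picture can be listed in polynomial time. By Corollary 7, the ontology is rewritable, and one of the programs produced is a rewriting. The machine output for that program accepts exactly the language of $E$. ∎
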